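\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kf}{\mathcal{K}}
\newcommand{\HK}{{\mathcal{H}_{\mathcal{K}}}}
\newcommand{\Kq}{\widetilde{\mathbf{K}}}
\newcommand{\lF}{\lambda_{\mathrm F}}
\newcommand{\tucker}[1]{[\![\ten{G};\mat{A},\mat{B},#1]\!]}

\title{A short proof of the transfer bound\\ for functional Tucker decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
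The functional Tucker decomposition (FTD) represents one mode of a tensor by functions in a reproducing kernel Hilbert space (RKHS), so that a model fitted on one grid can be evaluated on another. Steidle, De Jonghe and Ishteva bounded the error of this transfer by diagonalizing a Sylvester equation and analyzing a family of ridge regressions with different parameters. We prove the same bound, with the same constants, without decoupling the equation and without comparing regularization parameters. The proof shows that the FTD error is exactly the error of ordinary ridge regression for an explicit modified target. One trace inequality shows that the norm of this target is at most that of the true one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multiway data are often obtained by sampling a process that varies continuously in time or wavelength. The Tucker decomposition compresses such data into a small core and one factor matrix per mode \cite{BallardKolda}, but these matrices are tied to the sampling grid. If the columns of a factor are replaced by functions, the model can also be evaluated at unobserved points, and one would like to know how accurate it is there.

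Several functional tensor models are available. Dolgov et al.\ \cite{Dolgov} combine the Tucker format with Chebyshev interpolation, and Larsen et al.\ \cite{Larsen} use RKHS factors in the canonical polyadic format. Steidle, De Jonghe and Ishteva \cite{SDI} introduced the functional Tucker decomposition (FTD) considered here. Their main theorem bounds its error on a new grid by a \textit{regularized power function}. For a single function, this kind of estimate is classical in interpolation \cite[Chapter~11]{Wendland}, and its version for ridge regression was proved by Santin, Wittwar and Haasdonk \cite[Proposition~5]{Santin}; see also Vakili et al.\ \cite[Proposition~1]{Vakili}. More recently, Wang and Jones \cite{WangJones} bounded the error of vector-valued ridge regression under bounded noise by passing through the interpolant, and Liu et al.\ \cite{Liu} obtained rates for RKHS Tucker models from random samples. These two results have a different form from the bound in \cite{SDI}.

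The FTD differs from the scalar case because its core couples the functional columns. We know of no proof of the transfer bound other than that in \cite[Appendix~D]{SDI}. Once its preparatory material on interpolation is removed, that proof has three ingredients. First, the coupling matrix is diagonalized, a standard reduction \cite[Section~6.1]{Alvarez}, and the error and the RKHS norm are shown to be invariant under the change of basis. Second, the scalar estimate is applied to each rotated column, with its own regularization parameter. Third, the resulting power functions are compared through their monotonicity in that parameter. This last fact is stated in \cite{SDI} without proof; it can be checked by differentiating the closed form.

In this work we replace the first and third ingredients by one inequality: the product of two positive semidefinite matrices has nonnegative trace. We use the optimality condition to express the true factor in terms of the error, and in this expression we replace the coupling matrix by its smallest eigenvalue. The result is a \textit{comparison factor} of no larger norm, for which uncoupled ridge regression makes exactly the same error. What remains is the Cauchy--Schwarz step of \cite{Santin,SDI}, which we include in full. Bounding one summand by showing that it makes an acute angle with the other is a familiar device for sums of monotone operators (cf.\ \cite{BCP}). Our contribution is the comparison factor to which it applies.

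Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ftd} describes the model and states the theorem, and Section~\ref{sec:concl} concludes. The complete proof is in Appendix~\ref{app:proof}, and three by-products are recorded in Appendix~\ref{app:extra}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Tensors and Tucker decomposition}

We write $\|\cdot\|$ for the Frobenius norm of a vector, matrix or tensor, and $\otimes$ for the Kronecker product. Let $\ten{G}\in\R^{q\times r\times s}$ be a core tensor with mode-$3$ unfolding $\mat{G}_{(3)}\in\R^{s\times qr}$. For $\mat{A}\in\R^{m\times q}$, $\mat{B}\in\R^{n\times r}$ and a matrix $\mat{C}$ with $s$ columns, the \textit{Tucker tensor} $\tucker{\mat{C}}$ is the tensor whose mode-$3$ unfolding is $\mat{C}\mat{G}_{(3)}(\mat{B}\otimes\mat{A})\T$. It is linear in $\mat{C}$. If $\mat{A}$ and $\mat{B}$ have orthonormal columns, then so does $\mat{B}\otimes\mat{A}$, and hence
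\begin{equation}\label{eq:tuckernorm}
  \big\|\tucker{\mat{C}}\big\|^2=\Tr(\mat{C}\mat{M}\mat{C}\T),
  \qquad \mat{M}:=\mat{G}_{(3)}\mat{G}_{(3)}\T .
\end{equation}
Recall also that $\Tr(\mat{X}\mat{Y})\ge0$ for symmetric positive semidefinite (psd) matrices $\mat{X},\mat{Y}$: writing $\mat{Y}=\mat{L}\mat{L}\T$ gives $\Tr(\mat{X}\mat{Y})=\Tr(\mat{L}\T\mat{X}\mat{L})$.

\subsection{Reproducing kernel Hilbert spaces (RKHS)}

Let $\Kf$ be a symmetric psd kernel on a set $\Omega$, and let $\HK$ be its RKHS \cite{Aronszajn}. The only property of this space that we need is the \textit{reproducing property} $\langle f,\Kf(\cdot,x)\rangle_\HK=f(x)$.

A \textit{quasimatrix} is a row $\mat{F}=[f_1\cdots f_s]$ of functions in $\HK$. Its value $\mat{F}(x)$ is a row vector. For a finite set $J\subset\Omega$, the matrix with rows $\mat{F}(x)$, $x\in J$, is denoted by $\mat{F}_J$. We use the inner product $\langle\mat{F},\mat{F}'\rangle_\HK=\sum_\sigma\langle f_\sigma,f'_\sigma\rangle_\HK$, so that $\|\mat{F}\|_\HK^2=\sum_\sigma\|f_\sigma\|_\HK^2$.

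Given design points $I=\{x_1,\dots,x_p\}\subset\Omega$, put
\[
  \Kq=[\Kf(\cdot,x_1)\cdots\Kf(\cdot,x_p)],\qquad
  \mat{k}(x)=\Kq(x)\T\in\R^p,\qquad
  \mat{K}=\Kq_I\in\R^{p\times p}.
\]
For $\mat{Z}\in\R^{p\times s}$, the reproducing property then reads
\begin{equation}\label{eq:repr}
  \langle\mat{F},\Kq\mat{Z}\rangle_\HK
  =\sum_{i,\sigma}f_\sigma(x_i)\,z_{i\sigma}
  =\Tr(\mat{F}_I\T\mat{Z}).
\end{equation}

\section{Functional Tucker decomposition}\label{sec:ftd}

\subsection{Setup}

The FTD approximates a tensor $\widehat{\ten{T}}_I\in\R^{m\times n\times p}$, sampled on $I$ in its third mode, by $\tucker{\mat{K}\mat{W}}$. The \textit{inner update} of the continuous mode keeps $\ten{G},\mat{A},\mat{B}$ fixed and, for a parameter $\lF>0$, solves
\begin{equation}\label{eq:inner}
  \min_{\mat{W}\in\R^{p\times s}}\;
  \frac12\big\|\widehat{\ten{T}}_I-\tucker{\mat{K}\mat{W}}\big\|^2
  +\frac{\lF}{2}\Tr(\mat{W}\T\mat{K}\mat{W}).
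\end{equation}
The minimizer $\mat{W}$ defines the estimated continuous factor $\widehat{\mat{C}}=\Kq\mat{W}$.

\subsection{Reconstruction error under subspace transfer}

Let $\mat{C}^*=[c_1^*\cdots c_s^*]$ be the true continuous factor. Its columns are arbitrary elements of $\HK$ and need not lie in the span of the columns of $\Kq$. On a finite nonempty \textit{transfer domain} $\tilde I\subset\Omega$, we compare $\widehat{\mat{C}}_{\tilde I}$ with $\mat{C}^*_{\tilde I}$, and
\[
  \widehat{\ten{T}}_{\tilde I}=\tucker{\widehat{\mat{C}}_{\tilde I}}
  \qquad\text{with}\qquad
  \ten{T}^*_{\tilde I}=\tucker{\mat{C}^*_{\tilde I}}.
\]
For $\lambda>0$, the regularized power function is
\begin{equation}\label{eq:power}
  P_{\Kf,\lambda}(x,I)=\Big(\Kf(x,x)
  -\mat{k}(x)\T(\mat{K}+\lambda\mat{I}_p)^{-1}\mat{k}(x)
  -\lambda\,\mat{k}(x)\T(\mat{K}+\lambda\mat{I}_p)^{-2}\mat{k}(x)\Big)^{1/2},
\end{equation}
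and $P^{\max}_{\Kf,\lambda}(\tilde I,I)$ is its maximum over $x\in\tilde I$. The hypotheses are those of \cite[Assumption~3.1]{SDI}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\Alph*)]
  \item $\mat{K}$ is positive definite.
  \item $\mat{G}_{(3)}$ has rank $s$. The smallest and largest eigenvalues of $\mat{M}$ are denoted by $\mu_1>0$ and $\mu_s$.
  \item $\mat{A}$ and $\mat{B}$ have orthonormal columns, and the data in \eqref{eq:inner} are $\widehat{\ten{T}}_I=\tucker{\mat{C}^*_I}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Transfer reconstruction bound, {\cite[Theorem~3.2]{SDI}}]\label{thm}
Under Assumption~\ref{ass}, for every $\lF>0$, the factor $\widehat{\mat{C}}$ given by \eqref{eq:inner} satisfies
\begin{align}
  \big\|\widehat{\mat{C}}_{\tilde I}-\mat{C}^*_{\tilde I}\big\|
  &\le\sqrt{|\tilde I|}\;P^{\max}_{\Kf,\lF/\mu_1}(\tilde I,I)\;\|\mat{C}^*\|_\HK,
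  \label{eq:matrixbound}\\
  \big\|\widehat{\ten{T}}_{\tilde I}-\ten{T}^*_{\tilde I}\big\|
  &\le\sqrt{|\tilde I|\,\mu_s}\;P^{\max}_{\Kf,\lF/\mu_1}(\tilde I,I)\;\|\mat{C}^*\|_\HK.
  \label{eq:tensorbound}
\end{align}
\end{theorem}

The proof in Appendix~\ref{app:proof} explains why the single parameter $\tau=\lF/\mu_1$ governs all columns. It exhibits a quasimatrix $\mat{H}$ with
\[
  \mat{C}^*-\widehat{\mat{C}}=\mat{H}-\Kq(\mat{K}+\tau\mat{I}_p)^{-1}\mat{H}_I
  \qquad\text{and}\qquad
  \|\mat{H}\|_\HK\le\|\mat{C}^*\|_\HK .
\]
In words, every error that the coupled fit can make on a ball of targets centered at zero is also made on that ball by columnwise ridge regression with parameter $\tau$.

\section{Conclusions}\label{sec:concl}

The transfer bound for the FTD follows from the optimality condition, one trace inequality and the Cauchy--Schwarz inequality. The Sylvester equation for $\mat{W}$ is never solved, no basis is changed, and the power function is used at a single parameter. Minimum-norm interpolation and the representer theorem are not needed either.

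Like the original result, ours concerns the inner update with exact data and with the true core and discrete factors. A natural next case is that of missing entries. There the coupling matrix varies with the design point, and the trace inequality no longer applies as it stands.

\appendix

\section{Proof of the transfer reconstruction bound}\label{app:proof}

\subsection{Setup}\label{app:setup}

Put $\tau=\lF/\mu_1$ and $\mat{E}=\mat{C}^*-\Kq\mat{W}$, so that $\mat{E}_I=\mat{C}^*_I-\mat{K}\mat{W}$. By (C) and \eqref{eq:tuckernorm}, the objective in \eqref{eq:inner} is $\frac12\Tr(\mat{E}_I\mat{M}\mat{E}_I\T)+\frac{\lF}{2}\Tr(\mat{W}\T\mat{K}\mat{W})$. Its gradient in $\mat{W}$ is $\mat{K}(\lF\mat{W}-\mat{E}_I\mat{M})$. At the minimizer, (A) therefore gives $\lF\mat{W}=\mat{E}_I\mat{M}$, and the error $\mat{E}=\mat{C}^*-\widehat{\mat{C}}$ satisfies
\begin{equation}\label{eq:target}
  \mat{C}^*=\mat{E}+\lF^{-1}\,\Kq\,\mat{E}_I\mat{M}.
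\end{equation}

\subsection{The comparison factor}\label{app:comparison}

Replace $\mat{M}$ by $\mu_1\mat{I}_s$ on the right of \eqref{eq:target} to define
\begin{equation}\label{eq:H}
  \mat{H}:=\mat{E}+\tau^{-1}\,\Kq\,\mat{E}_I,
  \qquad\text{so that}\qquad
  \mat{H}_I=\tau^{-1}(\mat{K}+\tau\mat{I}_p)\mat{E}_I .
\end{equation}
Then $\mat{C}^*-\mat{H}=\lF^{-1}\Kq\,\mat{E}_I(\mat{M}-\mu_1\mat{I}_s)$, and \eqref{eq:repr} gives
\[
  \langle\mat{H},\mat{C}^*-\mat{H}\rangle_\HK
  =\frac{1}{\tau\lF}\Tr\Big(
  \underbrace{\mat{E}_I\T(\mat{K}+\tau\mat{I}_p)\mat{E}_I}_{\text{psd}}\;
  \underbrace{(\mat{M}-\mu_1\mat{I}_s)}_{\text{psd}}\Big)\ge0 .
\]
Expanding $\|\mat{H}+(\mat{C}^*-\mat{H})\|_\HK^2$ shows that $\|\mat{H}\|_\HK\le\|\mat{C}^*\|_\HK$.

\subsection{Bounding the pointwise error}\label{app:pointwise}

Fix $x\in\Omega$, and set $\bm{\beta}=(\mat{K}+\tau\mat{I}_p)^{-1}\mat{k}(x)$ and $\rho=\Kf(\cdot,x)-\Kq\bm{\beta}\in\HK$. Write $\mat{H}=[h_1\cdots h_s]$. By \eqref{eq:H} and the reproducing property,
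\begin{equation}\label{eq:identity}
  \mat{E}(x)=\mat{H}(x)-\tau^{-1}\mat{k}(x)\T\mat{E}_I
  =\mat{H}(x)-\bm{\beta}\T\mat{H}_I
  =\big[\langle h_1,\rho\rangle_\HK\;\cdots\;\langle h_s,\rho\rangle_\HK\big].
\end{equation}
Since $\mat{K}\bm{\beta}=\mat{k}(x)-\tau\bm{\beta}$, definition \eqref{eq:power} gives
\[
  \|\rho\|_\HK^2
  =\Kf(x,x)-2\bm{\beta}\T\mat{k}(x)+\bm{\beta}\T\mat{K}\bm{\beta}
  =\Kf(x,x)-\bm{\beta}\T\mat{k}(x)-\tau\bm{\beta}\T\bm{\beta}
  =P_{\Kf,\tau}(x,I)^2 .
\]
The Cauchy--Schwarz inequality, applied to each entry of \eqref{eq:identity}, now yields
\begin{equation}\label{eq:pointwise}
  \|\mat{E}(x)\|\le\|\rho\|_\HK\|\mat{H}\|_\HK\le P_{\Kf,\tau}(x,I)\,\|\mat{C}^*\|_\HK .
\end{equation}

\subsection{Full matrix and tensor bounds}

Squaring \eqref{eq:pointwise} and summing over $x\in\tilde I$ proves \eqref{eq:matrixbound}. By \eqref{eq:tuckernorm},
\[
  \big\|\widehat{\ten{T}}_{\tilde I}-\ten{T}^*_{\tilde I}\big\|^2
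  =\Tr\big(\mat{E}_{\tilde I}\mat{M}\mat{E}_{\tilde I}\T\big)
  \le\mu_s\|\mat{E}_{\tilde I}\|^2,
\]
so \eqref{eq:tensorbound} follows from \eqref{eq:matrixbound}. This proves Theorem~\ref{thm}. \qed

\section{Further consequences}\label{app:extra}

The following observations are not used in the proof above.

\paragraph{Singular kernel matrices}
Assumption (A) can be dropped. At any minimizer, the matrix $\mat{Z}=\lF\mat{W}-\mat{E}_I\mat{M}$ satisfies $\mat{K}\mat{Z}=\mat{0}$. By \eqref{eq:repr}, $\|\Kq\mat{Z}\|_\HK^2=\Tr(\mat{Z}\T\mat{K}\mat{Z})=0$. Hence $\Kq\mat{Z}=\mat{0}$, which is \eqref{eq:target}, and (A) was used nowhere else.

\paragraph{Sharpness}
The constant in \eqref{eq:pointwise} is optimal for every $x$ and every core satisfying (B). Let $\mat{v}$ be a unit vector with $\mat{M}\mat{v}=\mu_1\mat{v}$, and take $\mat{C}^*=\rho\,\mat{v}\T$. For $\mat{W}=(\mat{K}+\tau\mat{I}_p)^{-1}\mat{C}^*_I$ we have $\mat{E}_I=\tau\mat{W}$ and $\mat{E}_I\mat{M}=\tau\mu_1\mat{W}=\lF\mat{W}$. Thus $\mat{W}$ minimizes the convex objective \eqref{eq:inner}, and $\mat{H}=\mat{E}+\Kq\mat{W}=\mat{C}^*$. Now \eqref{eq:identity} gives
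\[
  \|\mat{E}(x)\|=\|\rho\|_\HK^2=P_{\Kf,\tau}(x,I)\,\|\mat{C}^*\|_\HK .
\]

\paragraph{Monotonicity of the power function}
The derivation of \eqref{eq:pointwise} used only that $\mu_1>0$ and that $\mat{M}-\mu_1\mat{I}_s$ is psd. It therefore remains valid with any $\tau'\ge\tau$ in place of $\tau$. For the target $\rho\,\mat{v}\T$ above, it reads $P_{\Kf,\tau}(x,I)^2\le P_{\Kf,\tau'}(x,I)\,P_{\Kf,\tau}(x,I)$. Since $\lF>0$ is arbitrary, $P_{\Kf,\lambda}(x,I)$ is nondecreasing in $\lambda>0$. The monotonicity required by the decoupling argument is thus a consequence of the present proof.

\end{document}
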